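# Joint Source-Channel Coding for a Multivariate Gaussian on a Gaussian MAC When the Encoders Do Not Know the Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separate encoders send $M$ equally correlated Gaussian sources over a Gaussian multiple access channel. We ask what one fixed set of encoders can achieve when only the receiver knows the correlation $\rho$. Let $G$ be the number of dB by which the cooperative distortion bound improves from $\rho=0$ to $\rho=\rho_{\max}$. For every $M$ and every code length, at sufficiently high SNR, any code is at least $(1-1/e)G-2.86$ dB from the bound at one of these two correlations.

The coefficient $1-1/e$ is optimal for many sources. A zero-delay scheme built on deliberate collisions stays within $(1-1/e)G+o(G)$ of the bound on the whole interval, when first $M$ grows and then $G$ and the rate per source grow in proportion. Finally, for many sources at a fixed rate per source, no encoders improve on uncoded transmission by a fixed factor throughout $[0,\rho_{\max}]$ once $\rho_{\max}$ is close enough to one.

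## I. Introduction

We consider joint source-channel coding (JSCC) of $M$ correlated Gaussian sources on a Gaussian multiple access channel (GMAC). Each encoder sees one source, and the receiver estimates all of them.

Lapidoth and Tinguely [2] treated two sources with unrestricted code length, and zero-delay mappings for that case were given in [3]. Floor et al. [1] extended these to $M$ sources with the Distributed Quantizer Linear Coder (DQLC). They estimate its high-SNR gap to the distortion bound at no more than about 10 dB, and observe that it benefits from correlation with no change of structure. Its parameters, however, are optimized for each correlation. In the later design [4], the receiver computes the parameters and feeds them back.

Such tuning needs outside information, since the samples of a single sensor have the same distribution at every correlation. This paper determines how much of the benefit survives without it. There are three results.

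1. **A lower bound** (Theorem 1). For any $M$ and any code length, the distortions of one code satisfy
$$D(0)^{1/e}D(\rho)^{1-1/e}\ge 0.517\,D^*(0)$$
whenever $(e-1)D(0)\le1-\rho$. Here $D^*$ is the bound of [1]. The gap of a fixed code therefore cannot stay bounded over all correlations as the SNR grows.
2. **A matching zero-delay scheme** (Theorem 3). It meets the lower bound in the exponent, simultaneously on an interval of correlations, in a limit of many sources and high resolution. The best worst-case gap in that limit is the fraction $1-1/e$ of the correlation gain.
3. **A minimax property of uncoded transmission** (Theorem 2). For many sources at a fixed rate per source, and a sufficiently wide interval of correlations, every code is almost no better than uncoded transmission somewhere in the interval.

The closest earlier problem is source coding with side information that may be absent [5]. There the encoder has its own link to the decoder. With separate links, untuned encoders obtain no correlation gain at high resolution (Section II-B), so the gain found here is due to addition on the channel. We know of no earlier treatment of this tradeoff on the GMAC.

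The constant $1-1/e$ is the correlation gap of submodular functions [6], [7]. We combine it with the submodularity of the entropy of sums [8] and an auxiliary Gaussian variable in the manner of Ozarow [9]. The scheme uses syndrome coding [11] and the empty-slot count of slotted ALOHA [12], which is also the extremal example in [6].

Section II states the problem and the lower bounds. Section III constructs the zero-delay scheme, and Section IV adapts it to a fixed number of sources. Section V summarizes.

## II. Problem statement and bounds

### A. Problem statement

The sources are $x_m=s+w_m$, $m=1,\dots,M$, where $s\sim\mathcal N(0,\rho)$ and $w_m\sim\mathcal N(0,1-\rho)$ are independent. The receiver observes
$$z=\sum_{m=1}^M f_m(x_m)+n,\qquad n\sim\mathcal N(0,1),\qquad \sum_{m=1}^M\mathbf E f_m(x_m)^2\le MP,$$
with $n$ independent of the sources and $P>0$. The encoders $f_m$ are arbitrary measurable functions and **do not depend on $\rho$**. The receiver knows $\rho$. Its minimum mean-squared error, averaged over the sources, is $D(\rho)$. Put
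$$C=\tfrac12\ln(1+MP),\qquad R=C/M .$$
We call $R$ the rate per source.

A code of length $T$ maps $T$ independent source vectors to $T$ channel uses. All lower bounds below hold for every $T$. We write the proofs for $T=1$. For general $T$, read the variables as vectors and divide all entropies by $T$.

The benchmark is the high-SNR branch of [1, Prop. 1]:
$$D^*(\rho)=\left(\frac{\lambda(1-\rho)^{M-1}}{1+MP\lambda}\right)^{1/M},\qquad \lambda=1+(M-1)\rho .$$
Thus $D^*(0)=e^{-2R}$ and
$$(1-\rho)^{1-1/M}e^{-2R}\le D^*(\rho)\le 2^{1/M}(1-\rho)^{1-1/M}e^{-2R},\tag{1}$$
where the upper inequality assumes $MP\ge1$.

For $\rho_{\max}=1-e^{-2A}$ with $A>0$, define the *correlation gain* and the *worst-case gap* of a code by
$$G=10\log_{10}\frac{D^*(0)}{D^*(\rho_{\max})},\qquad \Delta=\sup_{0\le\rho\le\rho_{\max}}10\log_{10}\frac{D(\rho)}{D^*(\rho)} .$$

### B. Distortion lower bound

**Theorem 1.** *Let $0\le\rho<\rho'<1$ and $0<\tau\le1-\rho'$. Every code satisfies*
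$$\big(D(\rho)+\tau\big)\left(\frac{D(\rho')}{\tau}\right)^{1-1/e}\ge(1-\rho)e^{-2R}.\tag{2}$$
*In particular, if $(e-1)D(\rho)\le1-\rho'$, then*
$$D(\rho)^{1/e}D(\rho')^{1-1/e}\ge\kappa\,(1-\rho)e^{-2R},\qquad \kappa=\frac{(e-1)^{1-1/e}}{e}>0.517 .\tag{3}$$

The idea is as follows. To do well at $\rho'$, the encoders must transmit fine detail of their sources. They transmit it at $\rho$ as well, where it occupies at least a fraction $1-1/e$ as much of the channel.

Fix $\tau\in(0,1)$. A *label* is a pair $a=(m,u)$ with $u\in\mathbb R$. Its signal is $y_a=f_m(u+\sqrt\tau g)$, where $g$ is a fresh standard Gaussian. For a finite list $\mathcal S$ of labels, let $y_{\mathcal S}$ be the sum of their independent signals, and put
$$F(\mathcal S)=h(y_{\mathcal S}+n)-h(n).$$
Writing $+$ for concatenation of lists,
$$F(\mathcal S+a)-F(\mathcal S)=I(y_a;\,y_a+y_{\mathcal S}+n).\tag{4}$$
This increment is nonnegative. By data processing, it does not increase when $\mathcal S$ is enlarged.

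The next lemma is the correlation gap inequality in the form we need. Its proof is the Poisson clock argument of [7].

**Lemma 1.** *Let $v_1,\dots,v_M$ have any joint law, and let $u_1,\dots,u_M$ be independent with the same marginals. Let $\mathcal V$ and $\mathcal U$ be the lists of the labels $(m,v_m)$ and $(m,u_m)$. If $F$ has finite mean on each single label, then*
$$\mathbf EF(\mathcal U)\ge(1-1/e)\,\mathbf EF(\mathcal V).$$

*Proof.* Let $\Phi(\nu_1,\dots,\nu_M)$ be the mean of $F$ on a list containing $\nu_m$ independent copies of $(m,u_m)$ for each $m$. By (4), $\Phi$ is concave in each variable and grows at most linearly.

Let the $\nu_m$ be independent Poisson variables of mean $t$. Call the resulting list $\mathcal S_t$, and put $\phi(t)=\mathbf EF(\mathcal S_t)$. Taking $\mathcal V$ independent of $\mathcal S_t$ and using (4),
$$\begin{aligned}\phi'(t)&=\sum_m\mathbf E\big[F(\mathcal S_t+(m,v_m))-F(\mathcal S_t)\big]\\&\ge\mathbf E\big[F(\mathcal S_t+\mathcal V)-F(\mathcal S_t)\big]\ \ge\ \mathbf EF(\mathcal V)-\phi(t).\end{aligned}$$
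Since $\phi(0)=0$, we get $\phi(1)\ge(1-1/e)\mathbf EF(\mathcal V)$. Jensen's inequality, applied to one variable at a time, gives $\phi(1)\le\Phi(1,\dots,1)=\mathbf EF(\mathcal U)$. ∎

**Lemma 2.** *At correlation $\rho<1-\tau$, write $x_m=u_m+\sqrt\tau g_m$, where the $u_m$ are independent $\mathcal N(s,1-\rho-\tau)$ given $s$. Let $\mathcal U$ be the list of the $(m,u_m)$. Then*
$$I(\mathcal U;z\mid s)+\mathbf EF(\mathcal U)\le C,\qquad I(\mathcal U;z\mid s)\ge\frac M2\ln\frac{1-\rho}{D(\rho)+\tau}.\tag{5}$$

*Proof.* The first sum equals $h(z\mid s)-h(n)$. The channel inputs are independent given $s$, so $\mathbf E\operatorname{Var}(z\mid s)\le1+MP$. This proves the first inequality.

Put $c=1-\tau/(1-\rho)$. Then $\operatorname{Var}(u_m\mid s)=c(1-\rho)$. The variable $u_m-s-c(x_m-s)$ has variance $c\tau$ and is independent of $(s,x_1,\dots,x_M,n)$.

If $\hat x_m$ has error $D_m$, the estimate $s+c(\hat x_m-s)$ of $u_m$ therefore has error $c^2D_m+c\tau\le c(D_m+\tau)$. Hence
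$$I(u_m;z\mid s)\ge\tfrac12\ln\frac{1-\rho}{D_m+\tau}.$$
Sum over $m$, using the conditional independence of the $u_m$, and apply Jensen's inequality. ∎

*Proof of Theorem 1.* Generate sources of correlation $\rho'$ from the same $s$ as follows. Add to $s$ one common $\mathcal N(0,\rho'-\rho)$ variable. Add individual $\mathcal N(0,1-\rho'-\tau)$ variables to obtain $v_m$. Finally, put $x_m'=v_m+\sqrt\tau g_m$.

With $z'$ the channel output for these sources,
$$\mathbf EF(\mathcal V)=I(x_1',\dots,x_M';z'\mid\mathcal V)\ge\frac M2\ln\frac{\tau}{D(\rho')}.$$
Given $s$, each $v_m$ has the same law as $u_m$ in Lemma 2. Apply Lemma 1 conditionally on $s$, and then (5):
$$\Big(1-\frac1e\Big)\frac M2\ln\frac{\tau}{D(\rho')}\le\mathbf EF(\mathcal U)\le C-\frac M2\ln\frac{1-\rho}{D(\rho)+\tau}.$$
This is (2). The choice $\tau=(e-1)D(\rho)$ gives (3). ∎

**Corollary 1.** *If $R\ge2A$, every code is at least $(1-1/e)G-2.86$ dB from $D^*$ at $\rho=0$ or at $\rho=\rho_{\max}$.*

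*Proof.* If $(e-1)D(0)\le e^{-2A}$, use (3) and $10\log_{10}(1/\kappa)<2.86$. Otherwise
$$\frac{D(0)}{D^*(0)}>\frac{e^{2R-2A}}{e-1}\ge\kappa e^{2A}.$$
This suffices, because $D^*(0)/D^*(\rho_{\max})\le e^{2A}$ by (1). ∎

Inequality (3) is also an exchange rate. Under its hypothesis, a code that is $\ell$ dB from the bound at $\rho=0$ has $D(\rho')$ at most $\ell/(e-1)+4.52$ dB below $D^*(0)$.

For comparison, suppose that the encoders have separate links of total capacity $C$. The information conveyed given the labels is then a sum over the encoders, and depends only on the marginals. The same proof gives (2) with exponent $1$ in place of $1-1/e$, so
$$D(\rho')\ge\frac{D^*(0)}{1+D(0)/(1-\rho')}.$$
No correlation gain remains when $D(0)\ll1-\rho'$.

### C. Distributed linear JSCC: uncoded transmission

The encoders $f_m(x)=\sqrt P\,x$ need no tuning. Their distortion is
$$D(\rho)=\Big(1-\frac1M\Big)(1-\rho)+\frac{\lambda}{M(1+MP\lambda)} .$$
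As $M\to\infty$ with $R>0$ fixed, this tends to $1-\rho$, whereas $D^*(\rho)$ tends to $(1-\rho)e^{-2R}$. The next result shows that no part of the factor $e^{-2R}$ can be secured at all correlations.

**Theorem 2.** *Let $k\ge1$, $0<\varepsilon<1$ and $\rho_j=1-\varepsilon^{j-1}$. Every code satisfies*
$$\max_{1\le j\le k}\frac{D(\rho_j)}{1-\rho_j}\ge\exp\Big(-\frac{8R}{k^{1/4}}-\frac4M\Big)-\varepsilon .\tag{6}$$
*Consequently, for every fixed $R>0$,*
$$\lim_{\rho_{\max}\to1}\ \liminf_{M\to\infty}\ \inf_{\rm codes}\ \sup_{0\le\rho\le\rho_{\max}}\frac{D(\rho)}{1-\rho}=1,$$
*and uncoded transmission attains this value.*

Inequality (6) is proved in the Appendix. The limit follows by taking $\varepsilon$ small and $k$ large.

The correlations $\rho_j$ do not depend on $M$. At each of them, uncoded transmission is asymptotically a factor $e^{2R}$ from the bound. The result is thus distinct from its optimality at low SNR [1], [2].

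## III. Distributed nonlinear JSCC: collision coding

Parametrize the interval by $\rho_\alpha=1-e^{-2\alpha A}$, $0\le\alpha\le1$. A *profile* is a continuous nondecreasing function $d:[0,1]\to[1,\infty)$. A code *meets $d$ within $\varepsilon$* if
$$D(\rho_\alpha)\le e^{-2A(d(\alpha)-\varepsilon)}\quad\text{for all }\alpha\in[0,1].$$
The condition $d\ge1$ is a high-resolution assumption: every target distortion is at most $1-\rho_{\max}$.

For $B\ge2$, put $\gamma_B=(1-1/B)^B$ and
$$r_B(d)=\max_\alpha\Big\{\gamma_Bd(\alpha)+(1-\gamma_B)d(1)-\Big(1-\frac1B\Big)\alpha\Big\}.$$
As $B\to\infty$, this tends to
$$r_\infty(d)=\max_\alpha\Big\{\frac1e\,d(\alpha)+\Big(1-\frac1e\Big)d(1)-\alpha\Big\}.$$

**Theorem 3.** *Fix a profile $d$ and $\varepsilon>0$.*

*(a) Any code that meets $d$ within $\varepsilon$, for any $M$ and any code length, has $R\ge(r_\infty(d)-2\varepsilon)A-\frac12\ln2$.*

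*(b) For all sufficiently large $A$, and then all sufficiently large $M$, some zero-delay code meets $d$ within $\varepsilon$ and has $R\le(r_\infty(d)+\varepsilon)A$.*

For (a), apply (2) with $\rho=\rho_\alpha$, $\rho'=\rho_{\max}$ and $\tau=e^{-2Ad(\alpha)}$. Then take the supremum over $\alpha<1$. Part (b) is proved in Sections III-A to III-C.

In the scheme, the coarse digits of a source select the channel slots used by its fine digits. At high correlation the encoders agree on their coarse digits, and the fine digits avoid each other. At low correlation the fine digits collide and are lost. The collisions leave about $1/e$ of the slots empty, and these slots reveal the coarse digits, which now differ.

### A. Formulation of encoders and decoders

The parameters are chosen in this order:

- a group size $B\ge2$;
- a small number $\eta=1/L$, with $L$ an integer;
- a large integer $K$;
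- a large $A$, and a prime $q$ with $e^{A/K}\le q\le2e^{A/K}$.

Put $b_t=\lfloor Kd(t/K)\rfloor$ for $0\le t\le K$, and $b=b_K$. Then $K\le b_0\le\dots\le b_K$.

We first describe one group, with members $m=1,\dots,B$ and an offset $\theta\in\{0,1/L,\dots,(L-1)/L\}$. Member $m$ computes the digits
$$\xi_{m,i}=\lfloor q^i(x_m+\theta)\rfloor\bmod q,\qquad0\le i\le b .$$
Digits $1,\dots,K$ are *coarse*. For $1\le t\le K$, the digits with $b_{t-1}<i\le b_t$ form *layer $t$*. Each digit of layer $t$ has a *selector*, read from coarse digit $t$:
$$\sigma_{m,i}=\lfloor\xi_{m,t}/B^{i-1}\rfloor\bmod B .$$

A *slot* accepts one residue modulo $q$ from each member and shows their sum modulo $q$ to the receiver. Section III-C realizes slots on the GMAC. There are two kinds.

*Private slots* have a single contributor. Member $m$ uses one for $\xi_{m,0}$ and one for each $\xi_{m,i}$ with $K<i\le b_0$. It uses one more for all its selectors together, which is possible once $q\ge B^b$. Member 1 also sends its $K$ coarse digits in private slots.

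*Shared slots* consist of a slot $(i,j)$ for each $b_0<i\le b$ and $j\in\mathbb Z_B$, together with
$$p=\Big\lceil\max_{0\le t\le K}\big[(B-1)(K-t)-\gamma_BB(b-b_t)\big]+2\eta BK\Big\rceil\tag{7}$$
spare slots. The term $t=K$ shows that $p>0$. The shared slots receive two contributions.

1. Member $m$ adds each layer digit $\xi_{m,i}$ to slot $(i,\,m+\sigma_{m,i})$.
2. Members $2,\dots,B$ add the vector $H\xi$, where $\xi$ lists their $(B-1)K$ coarse digits and $H$ has one row per shared slot. Each member supplies the terms involving its own digits.

We take $H$ to be a Cauchy matrix over $\mathbb F_q$, so all its square submatrices are invertible. Such a matrix exists for large $q$.

For $K\ge3/\eta$, the number of slots is
$$S=2B+Bb-(B-1)K+p\le BK\big(r_B(d)+3\eta\big).\tag{8}$$

At correlation $\rho_\alpha$, the decoder uses the level
$$t=\max\{0,\lfloor\alpha A/\ln q\rfloor-1\}.$$
Write $\sigma_w=e^{-\alpha A}$ for the standard deviation of $w_m$. For large $A$,
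$$\alpha K-3\le t\le\alpha K,\qquad\sigma_w>q^{-t-2},\qquad\sigma_w\le q^{-t-1}\ \text{ if }t\ge1.\tag{9}$$

The decoder assumes that coarse digits $1,\dots,t$ of every member equal those of member 1. The selectors tell it which shared slots are *free*, meaning that they contain no layer digit. If at least $(B-1)(K-t)$ are free, it solves for the remaining coarse digits and subtracts $H\xi$.

When the assumption is true, all members have the same selectors in layers $1,\dots,t$. Each slot of those layers then holds exactly one digit. The decoder thus recovers every $\xi_{m,i}$ with $i\le b_t$. If it does not recover them all, we say that the group *fails*.

### B. Calculation of the failure probability

**Lemma 3.** *Take $K$ sufficiently large and then $A$ sufficiently large. For every $\alpha$, every value of $s$, and all but at most one of the $L$ offsets, the conditional failure probability given $s$ is at most $\eta$.*

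*Proof.* We check the two requirements of the decoder.

*Agreement.* This is needed only for $t\ge1$. Since $q$ is a prime larger than $L$, the value $q^t\theta\bmod1$ runs through all multiples of $1/L$. For all but at most one offset, $q^t(s+\theta)$ is therefore at distance at least $1/(2L)$ from the integers.

For such an offset, the integers $\lfloor q^t(x_m+\theta)\rfloor$ coincide unless some $|q^tw_m|\ge1/(2L)$. By (9), this has probability at most $2Be^{-q^2/(8L^2)}$. When these integers coincide, so do digits $1,\dots,t$.

*Free slots.* Put $t'=\min(t+3,K)$. The coarse digits beyond $t'$ are functions of the fractional part of $q^{t+3}(x_m+\theta)$. Given $s$, these $B$ variables are independent Gaussians of standard deviation greater than $q$. As $q\to\infty$, their fractional parts converge in total variation to independent uniform variables, uniformly in $s$, $\alpha$ and $\theta$.

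The lowest $b$ base-$B$ digits of a uniform residue modulo $q$ are within total variation $B^b/q$ of uniform. Different selectors of one member use different digit positions. Hence the selectors with $i>b_{t'}$ converge jointly to independent uniform variables on $\mathbb Z_B$.

Under this limiting law, the numbers of free slots among $(i,\cdot)$ are independent for different $i>b_{t'}$. Each lies in $[0,B]$ and has mean $\gamma_BB$. By Chebyshev's inequality, their sum is at least
$$\gamma_BB(b-b_{t'})-\eta BK,$$
except with probability at most $d(1)/(\eta^2K)$.

For large $K$, this probability is at most $\eta/2$, and uniform continuity of $d$ gives $b_{t'}-b_t\le\eta K$. The spare slots are always free, so (7) yields at least $(B-1)(K-t)$ free slots. All other error terms tend to zero with $1/q$. ∎

Now take $N\ge q$ groups, with $N$ a multiple of $L$, and use each offset equally often. Given $s$, the groups fail independently, and the mean number of failures is at most $2\eta N$. By Hoeffding's inequality,
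$$\Pr\{\text{more than }3\eta N\text{ groups fail}\}\le e^{-2\eta^2N}.\tag{10}$$

An outer check corrects these failures. Consider the nonzero integer vectors of length $N$ with entries in $(-q,q)$ and at most $6\eta N$ nonzero entries. For large $q$ there are at most $2^N(2q)^{6\eta N}\le q^{7\eta N}$ of them.

Choose a prime $Q$ with $q^{7\eta N}<Q\le2q^{7\eta N}$. Since $Q>q$, a uniform vector in $\mathbb F_Q^N$ is orthogonal to any given one of them with probability $1/Q$. Some $c\in\mathbb F_Q^N$ is therefore orthogonal to none.

For each of the $B(b+1)$ pairs $(m,i)$, the encoders send the check
$$\sum_{g=1}^Nc_g\,\xi^{(g)}_{m,i}\bmod Q,\tag{11}$$
where $g$ indexes the groups. If at most $3\eta N$ groups fail and $i\le b_t$, the true digit vector is within Hamming distance $3\eta N$ of the tentative one. It is the only vector within that distance with the correct check, so the receiver finds it.

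### C. Distortion and power calculation

*Channel mapping.* Give each slot a position of radix $Bq$ in a mixed-radix integer, and each check a position of radix $NQ$. Every encoder writes its residues in their positions and transmits $q$ times the resulting integer.

No carries occur when these integers are added. Unless $|n|\ge q/2$, rounding $z/q$ therefore gives all slot sums and all checks.

Given $M$, let $N$ be the largest multiple of $L$ with $BN\le M$. The fewer than $BL$ remaining encoders send all their digits in positions of their own.

*Distortion.* The receiver takes the representative of $\xi_{m,0}$ in $(-q/2,q/2)$ as the integer part. It appends digits $1,\dots,b_t$ and subtracts $\theta$. It uses arbitrary digits wherever decoding is impossible, so always $|\hat x_m|\le q$.

The error is at most $q^{-b_t}$ unless $|n|\ge q/2$, or $|x_m|>q/4$, or the event in (10) occurs. These events have total probability at most
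$$2e^{-q^2/8}+2e^{-q^2/32}+e^{-2\eta^2q}.$$
By the Cauchy–Schwarz inequality, their contribution to the mean-squared error is $o(q^{-2b})$, uniformly in $M$ and $\alpha$. Thus
$$D(\rho_\alpha)\le2q^{-2b_t}\le2e^{-2Ab_t/K}.$$
For large $K$, (9) gives $b_t/K\ge d(\alpha)-\varepsilon/2$ for all $\alpha$. The code therefore meets $d$ within $\varepsilon$ for large $A$.

*Power.* Every transmitted amplitude is at most $q\Omega$, where
$$\Omega=(Bq)^{NS}(NQ)^{B(b+1)}q^{BL(b+1)} .$$
So $P=q^2\Omega^2$ suffices, and
$$\limsup_{M\to\infty}R\le\frac SB\ln(Bq)+7\eta(b+1)\ln q .$$
We have $K\ln q/A\to1$ as $A\to\infty$. By (8), the right side is at most
$$\big(r_B(d)+3\eta+7\eta(d(1)+1)+o(1)\big)A .$$
Choosing $B$ large and $\eta$ small proves Theorem 3(b). ∎

### D. High SNR analysis

**Corollary 2.** *Fix $r\ge2$ and let $R=rA$. Let $\Delta^*$ be the infimum of $\Delta$ over zero-delay codes. Then*
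$$\lim_{A\to\infty}\limsup_{M\to\infty}\left|\frac{\Delta^*}{G}-\Big(1-\frac1e\Big)\right|=0 .$$
*The same holds if all code lengths are allowed.*

*Proof.* By (1), $G\to10\log_{10}e^{2A}$ as $M\to\infty$. Corollary 1 gives the lower bound.

For the upper bound, take $0<\varepsilon<1/4$ and
$$d(\alpha)=r-\varepsilon+\alpha-(1-1/e).$$
This is a profile with $r_\infty(d)=r-\varepsilon$. Theorem 3(b) and (1) give a code within the power constraint for which
$$D(\rho_\alpha)/D^*(\rho_\alpha)\le e^{2A(1-1/e+2\varepsilon)}\quad\text{for all }\alpha.$$
Let $\varepsilon\to0$. ∎

A code whose distortion does not improve with correlation has $\Delta\ge G$. In this limit the best untuned code recovers exactly the fraction $1/e$ of that gap, and delay does not help.

## IV. Collision coding for a fixed number of sources

For fixed $M$, the averaging over groups can be done in time. The resulting code is no longer of zero delay.

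**Proposition 1.** *Fix $M\ge2$ and $r\ge2$, and let $R=rA$. Let $\Delta^*$ be the infimum of $\Delta$ over codes of all lengths. Then*
$$1-\frac1e\le\liminf_{A\to\infty}\frac{\Delta^*}G\le\limsup_{A\to\infty}\frac{\Delta^*}G\le1-\Big(1-\frac1M\Big)^M .$$

*Proof.* The lower bound is Corollary 1. For the upper bound, put $B=M$ and let the $N=Lq$ groups be $N$ successive source vectors.

Averaging Lemma 3 over $s$ and the offsets bounds the mean number of failures by $2\eta N$. The failures are independent, so (10) holds.

Each check (11) is now computed by one encoder, which sends it in at most $8\eta N$ private slots. Spread these slots evenly over the $N$ channel uses. Each use then carries at most $S+8\eta B(b+1)+1$ slots, mapped to the channel as before. A rounding error occurs in some use with probability at most $2Ne^{-q^2/8}$.

The distortion calculation is otherwise unchanged. With $\eta$ small and $K$ large, the code meets any given profile $d$ within $\varepsilon$ and has $R\le(r_M(d)+\varepsilon)A$ for all large $A$.

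Take $0<\varepsilon<1/4$ and
$$d(\alpha)=r-\varepsilon+(1-1/M)(\alpha-1+\gamma_M).$$
This is a profile with $r_M(d)=r-\varepsilon$. By (1),
$$\ln\frac{D(\rho_\alpha)}{D^*(\rho_\alpha)}\le2A\big[(1-1/M)(1-\gamma_M)+2\varepsilon\big],$$
while $\ln\big(D^*(0)/D^*(\rho_{\max})\big)=2A(1-1/M)+O(1)$. Divide and let $\varepsilon\to0$. ∎

The recovered fraction $1-\Delta^*/G$ is thus asymptotically at least $1/4$ for two sources and $8/27$ for three. For every fixed $M$ it is asymptotically at most $1/e$.

## V. Summary and extensions

The tuning used in DQLC cannot be dispensed with. Without it, every code loses at least $(1-1/e)G-2.86$ dB at high SNR. For many sources, collision coding matches the coefficient $1-1/e$ with zero delay, and attains the least rate to first order for every high-resolution profile. At a fixed rate per source, uncoded transmission becomes minimax for many sources as $\rho_{\max}\to1$.

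The lower bounds are non-asymptotic. The construction needs very large parameters and is not proposed as a practical design.

Three questions remain open:

- What is the exact coefficient for fixed $M$?
- How much of the correlation gain can be recovered with zero delay for fixed $M$?
- What is the tradeoff when the target distortion exceeds $1-\rho_{\max}$? We do not claim that the decay $k^{-1/4}$ in (6) is sharp.

## Appendix: Proof of Theorem 2

We superimpose one auxiliary Gaussian variable on channel outputs at many correlations. If each output were informative about its sources, together they would reveal more about this variable than the noise allows.

Extend $\rho_j=1-\varepsilon^{j-1}$ to $j=k+1$. Let $\mathbf s=(s_1,\dots,s_{k+1})$ have $s_1=0$ and independent increments $s_{j+1}-s_j\sim\mathcal N(0,\rho_{j+1}-\rho_j)$.

Given $\mathbf s$, run independent experiments $j=1,\dots,k$. Experiment $j$ is that of Lemma 2, with common part $s_j$ and $\tau=1-\rho_{j+1}$. It has list $\mathcal U_j$ and output $z_j$. Put $I_j=I(\mathcal U_j;z_j\mid\mathbf s)$. We show that
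$$\frac1k\sum_{j=1}^kI_j\le4Ck^{-1/4}+2 .\tag{12}$$
Since $\tau=\varepsilon(1-\rho_j)$ in experiment $j$, inequality (6) then follows from (5).

**Step 1: a bound on increments.** Work within experiment $j$, and drop the index $j$ from its variables. A *$\beta$-sample* is a list that contains each encoder $m$ independently with probability $\beta$, with a fresh label distributed as $(m,u_m)$ given $s_j$.

For a $\beta$-sample $\mathcal S$ and further fresh labels $(m,u_m')$,
$$\sum_m\mathbf E\big[F(\mathcal S+(m,u'_m))-F(\mathcal S)\big]\le C/\beta .\tag{13}$$
To see this, expand $F(\mathcal S)$ into increments in the order $m=1,\dots,M$. By (4), its mean is at least $\beta$ times the left side of (13). Its mean is also at most $\mathbf EF(\mathcal U)\le C$.

**Step 2: a small perturbation.** Let $\delta=k^{-1/4}$. Given $\mathbf s$, take an independent $\delta^2$-sample $\mathcal S$, and put $\tilde z=z-y_{\mathcal S}$. We claim that
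$$\tilde I_j:=I(\mathcal U;\tilde z\mid\mathcal S,\mathbf s)\ge I_j-2\delta C-\tfrac12 .\tag{14}$$
Since $z=\tilde z+y_{\mathcal S}$, the chain rule gives
$$I_j\le\tilde I_j+I(\mathcal U;y_{\mathcal S}\mid\tilde z,\mathcal S,\mathbf s)\le\tilde I_j+I(y_{\mathcal S};\tilde z\mid\mathcal U,\mathcal S,\mathbf s).$$

Let $y'=y_{\mathcal S'}+n'$, where $\mathcal S'$ is a further independent $\delta$-sample and $n'$ is fresh channel noise. Conditionally on $\mathbf s$ and all lists,
$$\begin{aligned}I(y_{\mathcal S};z-y_{\mathcal S})&\le I(y_{\mathcal S};\,z+y',\,y_{\mathcal S}+y')\\&\le\big[h(z+y')-h(z)\big]+\big[h(y_{\mathcal S}+y')-h(y')\big].\end{aligned}$$
This is the entropy form of Ruzsa's triangle inequality [10].

The list $\mathcal U$ is a $1$-sample. By (4) and (13), the first bracket has mean at most $\delta C+\frac12\ln2$, the last term accounting for $n'$. The second has mean at most $\delta^2\cdot C/\delta$. This proves (14).

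**Step 3: the auxiliary variable.** Let $\zeta\sim\mathcal N(0,MP)$ be independent of everything else, and put
$$\Xi_j=(\mathcal U_j,\mathcal S_j,\zeta+\tilde z_j),\qquad\Xi_J=(\Xi_j)_{j\in J}.$$
Each $\tilde z_j$ contains its own unit noise. Hence, for every $J\subseteq\{1,\dots,k\}$,
$$I(\zeta;\Xi_J\mid\mathbf s)\le\tfrac12\ln(1+kMP)\le C+\tfrac12\ln k .\tag{15}$$

Let $y_m^j=f_m(s_j+\sqrt{1-\rho_j}\,g)$, with $g$ a fresh standard Gaussian. For $J\subseteq\{1,\dots,j-1\}$, define
$$V_j(J)=\sum_mI(y_m^j;\,\zeta+y_m^j\mid\Xi_J,\mathbf s)\ge0 .$$
These quantities are finite by (15) and the power constraint. The power constraint also gives $V_1(\emptyset)\le\frac12$.

For $j\le k$ and $J\subseteq\{1,\dots,j-1\}$, we prove
$$I(\zeta;\Xi_j\mid\Xi_J,\mathbf s)\ge\tilde I_j-\big[V_j(J)-V_{j+1}(J)\big],\tag{16}$$
$$V_{j+1}(J\cup\{j\})\le V_{j+1}(J)+C/\delta^2 .\tag{17}$$
In both proofs, everything is conditioned on $\mathbf s$.

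*Proof of (16).* We have $h(\zeta+\tilde z\mid\mathcal S,\Xi_J)\ge h(\tilde z\mid\mathcal S)$. Therefore
$$\begin{aligned}I(\zeta;\Xi_j\mid\Xi_J)&=h(\zeta+\tilde z\mid\mathcal U,\mathcal S,\Xi_J)-h(\tilde z\mid\mathcal U,\mathcal S)\\&\ge\tilde I_j-I(\mathcal U;\zeta+\tilde z\mid\mathcal S,\Xi_J).\end{aligned}$$
Let $y_m$ be the signal of encoder $m$ in $z$. The pairs $(u_m,y_m)$ are independent. By the chain rule and data processing, the subtracted term is at most
$$\sum_mI(u_m;\zeta+y_m\mid\Xi_J)=\sum_m\big[I(y_m;\zeta+y_m\mid\Xi_J)-I(y_m;\zeta+y_m\mid u_m,\Xi_J)\big].$$
The first terms on the right sum to $V_j(J)$. The second terms sum to $V_{j+1}(J)$, because $(u_m,y_m)$ and $(s_{j+1},y_m^{j+1})$ have the same joint law with $(s_1,\dots,s_j,\zeta,\Xi_J)$. Later increments of $\mathbf s$ are independent of the variables involved in either expression.

*Proof of (17).* Write $y=y_m^{j+1}$, which is independent of $(\Xi_J,\Xi_j)$ given $\mathbf s$. An invertible change of variables gives
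$$I(y;\zeta+y\mid\Xi_J,\Xi_j)=I\big(y;\ (\zeta+y,\Xi_J),\ y-\tilde z\ \big|\ \mathcal U,\mathcal S\big).$$
The two observations are independent given $(y,\mathcal U,\mathcal S)$. The right side is therefore at most
$$I(y;\zeta+y\mid\Xi_J)+I(y;y-\tilde z\mid\mathcal U,\mathcal S).$$
Now $y-\tilde z=y+y_{\mathcal S}-n-y_{\mathcal U}$. By data processing and the symmetry of $n$, the last term is at most
$$\mathbf E\big[F(\mathcal S+(m,s_{j+1}))-F(\mathcal S)\big].$$
Given $s_j$, the pair $(m,s_{j+1})$ is distributed as a fresh label, independent of $\mathcal S$. Sum over $m$ and use (13) with $\beta=\delta^2$.

**Step 4: a random set of experiments.** Include each $j$ in $J$ independently with probability $\beta=k^{-3/4}$. Put
$$J_j=J\cap\{1,\dots,j-1\},\qquad W_j=V_j(J_j)-V_{j+1}(J_j).$$
Telescoping with (17) gives
$$\sum_{j=1}^kW_j\le\tfrac12+|J|\,C/\delta^2 .$$
The chain rule, (15) and (16) give
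$$\sum_{j\in J}(\tilde I_j-W_j)\le C+\tfrac12\ln k .$$
The quantity $W_j$ is independent of whether $j\in J$. Taking expectations over $J$,
$$\sum_{j=1}^k\tilde I_j\le\frac{C+\frac12\ln k}{\beta}+\frac12+\frac{\beta kC}{\delta^2}.$$
Together with (14), this yields
$$\frac1k\sum_{j=1}^kI_j\le\frac{4C}{k^{1/4}}+\frac{\ln k}{2k^{1/4}}+\frac1{2k}+\frac12 .$$
The last three terms sum to at most $2/e+1<2$. This proves (12). ∎
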